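\documentclass[preprint,12pt,a4paper]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,enumitem,booktabs}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Po}{\mathit{Po}}
\newcommand{\Next}{\bigcirc}
\newcommand{\Until}{\mathbin{\sqcup}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\PKS}{\mathrm{PKS}}
\newcommand{\FVPKS}{\mathrm{FVPKS}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Form}{\mathrm{Form}}
\newcommand{\Keep}{\mathrm{Keep}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\EX}{\mathsf{EX}\,}
\newcommand{\AX}{\mathsf{AX}}
\newcommand{\EF}{\mathsf{EF}}
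\newcommand{\AG}{\mathsf{AG}}
\newcommand{\N}{\mathbb N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\res}{\mathord{\upharpoonright}}

\begin{document}
\begin{frontmatter}

\title{Possibilistic Computation Tree Logic with\\
Infinitely Many Premises:\\
$\Pi^1_2$-Completeness and Strongly Complete Axiomatization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Possibilistic computation tree logic (PoCTL) is not compact, and Li has
left open the problem of making it strongly complete by infinitary rules.
We solve this problem for three classes of countable normalized
possibilistic Kripke structures: all such structures, the finitely-valued
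ones, and the two-valued ones, over which PoCTL is classical CTL.
Consequence from infinite premise sets is $\Pi^1_2$-complete, even when the
premises are the instances of one fixed formula with one step bound as a
parameter. With infinitely many atoms, no calculus with a countable syntax,
well-founded derivations and a Borel set of infinitary rules is sound and
strongly complete. We then obtain a sound and strongly complete calculus by
adding auxiliary formulas with ordinal step bounds and one rule scheme with
$\aleph_1$ premises. For computable premise sets, this rule can be cut off
at the ordinal $\delta^1_2$ and at no smaller ordinal. The calculus extends
to every countable family of Borel path operators that includes the next
operator, and countably many rules suffice exactly when all the operators
are open. It also extends to threshold statements of fuzzy-valued PoCTL with
continuous connectives. With the \L ukasiewicz connectives, consequence from
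a single premise, in the sense of preserving the value $1$, is already
$\Pi^1_2$-complete.
\end{abstract}

\begin{keyword}
Computation tree logic \sep possibility measure \sep strong completeness
\sep infinitary rule \sep analytical hierarchy
\end{keyword}

\end{frontmatter}

\section{Introduction}

Branching-time logics describe a system by quantifying over its possible
executions. When each transition is only plausible to some degree, the path
quantifiers can be replaced by bounds on a possibility measure. This gives
possibilistic computation tree logic (PoCTL) \cite{LLM15}, which contains
CTL, and its fuzzy-valued generalization GPoCTL \cite{LM15}.

A proof system is weakly complete if it derives all valid formulas, and
strongly complete if it derives all consequences of every set of premises.
Li \cite{Li25} proved that PoCTL over finitely-valued structures has a
weakly complete finitary system, and that satisfiability for its unbounded
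language is EXPTIME-complete. He observed that the logic is not compact,
proposed to reach strong completeness through infinitary rules, and left
this task open. The axiomatization of fuzzy-valued extensions is a further
problem raised there. This paper treats both problems.

Related work suggests that a few rules with countably many premises should
be enough. Such rules give strong completeness for dynamic logic
\cite{Goldblatt82,Segerberg94,RKV08} and for probabilistic linear-time
logics \cite{Ognjanovic06,DO24}. Li points to the work of He et al.\ on
possibilistic linear time as the model to follow. There is also a strongly
complete probabilistic branching-time calculus \cite{ODM11}, whose models
come with a designated set of paths. For the usual semantics, in which all
paths count, the completeness theorems for CTL \cite{EH85} and CTL$^*$
\cite{Reynolds01,ALM23} are weak ones. So is the completeness of Kozen's
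infinitary rule for the $\mu$-calculus \cite{Kozen88}. The known lower
bounds are compatible with such rules: deducibility from axiom schemes in
dynamic logic is $\Pi^1_1$-complete \cite{MSM81}, validity in probabilistic
CTL is $\Pi^1_1$-hard \cite{CK25}, and global modal \L ukasiewicz logic is
not recursively axiomatizable \cite{Vidal22}.

We show that this method cannot work for PoCTL, or even for CTL, and we
supply one that does. A probability measure is continuous along decreasing
sequences of events, so the probability of ``always $\Phi$'' is the limit of
its bounded approximations. A possibility measure lacks this property. The
statement that ``always $\Phi$'' is impossible can assert that a tree is
well-founded, and an infinite premise set can prescribe the tree in terms of
a real number chosen by the model. This places consequence at the second
level of the analytical hierarchy.

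The main results are as follows. They hold over all countable normalized
structures, over the finitely-valued ones, and over the two-valued ones,
with a countably infinite set of atoms.
\begin{enumerate}[label=(\arabic*),leftmargin=2.3em]
\item Consequence in PoCTL is $\Pi^1_2$-complete, already for the instances
of one fixed formula with a variable step bound. No proof system whose
proofs are coded by reals and recognized by a $\bS^1_2$ condition is sound
and strongly complete (Theorems~\ref{thm:hard} and~\ref{thm:schema}). This
excludes every countable collection of $\omega$-rules, effective or not.
\item An explicit calculus with ordinal step bounds and one rule scheme with
$\aleph_1$ premises is sound and strongly complete
(Theorem~\ref{thm:complete}). Arbitrary premise sets require all countable
ordinals in this rule, and computable ones require exactly the ordinals
below $\delta^1_2$ (Theorem~\ref{thm:ordinal}).
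\item The calculus is available for every countable family of Borel path
operators that includes next, and so for PoCTL$^*$ and CTL$^*$. A calculus
with countably many rules exists if and only if every operator is open
(Corollary~\ref{cor:dichotomy}).
\item Threshold statements of fuzzy-valued PoCTL with countably many
continuous connectives have a strongly complete calculus of the same kind.
With the \L ukasiewicz connectives, it is $\Sigma^1_2$-complete whether a
single formula can take the value $1$ (Theorems~\ref{thm:fuzzy}
and~\ref{thm:luk}).
\end{enumerate}
We also determine the effect of finite branching. It lowers the complexity
for PoCTL, but not for PoCTL$^*$ or CTL$^*$ (Theorem~\ref{thm:fb}).

Several ingredients come from earlier work. The connection between unbounded
choice, termination and ordinal ranks is that of Apt and Plotkin
\cite{AP86}. Applying infinitary rules inside modal contexts is Goldblatt's
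device \cite{Goldblatt82}, and our model construction is a Henkin argument
in the tradition of \cite{Goldblatt82,Segerberg94}. The idea of matching a
$\Pi^1_2$ notion of truth with proofs indexed by all ordinals comes from
Girard's $\beta$-logic \cite{Girard81}. Stable ordinals, of which
$\delta^1_2$ is the least, also occur in recent work on infinitary
provability logic \cite{MPS26}. Our ordinal bounds can be read as a
transfinite, syntactic form of the eventuality ranks in \cite{Li25}.

Section~\ref{sec:prelim} fixes the logics and the notion of proof system.
Section~\ref{sec:hard} proves the lower bounds.
Section~\ref{sec:ax} gives the axiomatization, and
Section~\ref{sec:fuzzy} treats the fuzzy-valued logics.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Possibilistic Kripke structures and PoCTL}

Throughout, $AP$ is a countably infinite set of atoms, $2=\{0,1\}$, and
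$Q=\mathbb Q\cap[0,1)$. The supremum of an empty set of degrees is $0$.

\begin{definition}[\cite{LLM15,Li25}]
A \emph{possibilistic Kripke structure} is a triple $M=(S,P,L)$, where $S$
is countable and nonempty, $L:S\to2^{AP}$, and $P:S\times S\to[0,1]$ is
\emph{normalized}: $\sup_tP(s,t)=1$ for every $s$. The class of all these
structures is $\PKS$. Those in which $P$ has finite range form $\FVPKS$, and
those in which $P$ takes only the values $0$ and $1$ form $\KS$. The letter
$\cK$ always denotes any one of these three classes.
\end{definition}

A path is an infinite sequence $\pi=s_0s_1\cdots$ with all
$P(s_j,s_{j+1})>0$. Its possibility is $\Po(\pi)=\inf_jP(s_j,s_{j+1})$. An
\emph{$r$-path} is a finite or infinite sequence of states all of whose
edges have weight greater than $r$.

A $k$-ary \emph{path operator} is a Borel set $O\subseteq(2^k)^\omega$. Next
($\Next$), until ($\Until$) and bounded until ($\Until^{\le n}$), with their
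usual meanings, are open sets. Always ($\square$) is the set $\{1^\omega\}$,
which is not open. Let $\cO$ be a countable family of path operators
containing $\Next$.

\begin{definition}[Syntax and semantics]
The set $\Form$ of formulas of the logic $\mathrm{Po}(\cO)$ is given by
\[
 \Phi::=\true\mid a\mid\neg\Phi\mid\Phi\wedge\Phi\mid
 \Po_{\sim r}(O(\Phi_1,\ldots,\Phi_k)),
\]
where $a\in AP$, $O\in\cO$ is $k$-ary, ${\sim}\in\{>,\ge\}$ and
$r\in Q\cup\{1\}$. For a tuple $\bar\Phi$ and a letter $c\in2^k$, let
$\bar\Phi^c$ be the conjunction of the $\Phi_i$ with $c_i=1$ and the
$\neg\Phi_i$ with $c_i=0$. The \emph{$\bar\Phi$-trace} of $s_0s_1\cdots$ is
the word whose $j$th letter is the $c$ with $s_j\models\bar\Phi^c$. Put
\[
 \Po_s(O(\bar\Phi))=\sup\{\Po(\pi):\pi\text{ starts at }s
 \text{ and has $\bar\Phi$-trace in }O\}.
\]
Then $s\models\Po_{\sim r}(O(\bar\Phi))$ iff $\Po_s(O(\bar\Phi))\sim r$.
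Atoms and Boolean connectives are interpreted as usual. We write
$\Gamma\models_\cK\Phi$ if, in every member of $\cK$, every state satisfying
$\Gamma$ satisfies $\Phi$.
\end{definition}

PoCTL is the case in which $\cO$ consists of $\Next$, $\Until$, $\square$
and the $\Until^{\le n}$. Interval bounds and necessity formulas are
definable from these. PoCTL$^*$ is the case in which $\cO$ consists of all
LTL-definable operators. Over $\KS$, these two logics are CTL and CTL$^*$.

\begin{lemma}[Finite witnesses]\label{lem:open}
Let $r\in Q$. Every finite $r$-path extends to a path of possibility greater
than $r$. Hence, for open $O$, we have $s\models\Po_{>r}(O(\bar\Phi))$ iff
some finite $r$-path from $s$ has a $\bar\Phi$-trace $v$ with
$v(2^k)^\omega\subseteq O$.
\end{lemma}
\begin{proof}
Fix $q\in(r,1)$. By normalization, the finite path can be continued forever
along edges of weight greater than $q$. For the second claim, note that
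every word of an open set $O$ has a prefix all of whose extensions lie in
$O$.
\end{proof}

Write $\dia r\Phi=\Po_{>r}(\Next\Phi)$ and $[r]\Phi=\neg\dia r\neg\Phi$. In
Section~\ref{sec:hard} we use the abbreviations
\[
 \EX\Phi=\dia{\tfrac12}\Phi,\quad \AX\,\Phi=[\tfrac12]\Phi,\quad
 \EF\,\Phi=\Po_{>1/2}(\true\Until\Phi),\quad \AG\,\Phi=\neg\EF\neg\Phi .
\]
By Lemma~\ref{lem:open}, they have their classical meaning in the graph of
edges of weight greater than $1/2$.

\subsection{Well-founded trees and proof systems}

Boldface $\bS^1_2$ and $\bP^1_2$ denote the projective classes, and
lightface $\Sigma^1_2$ and $\Pi^1_2$ their effective versions. A \emph{tree
on $2\times\N$} is a nonempty prefix-closed set $T$ of pairs
$(\tau,\sigma)\in2^n\times\N^n$, $n\in\N$. For $y\in2^\omega$ put
\[
 T(y)=\{\sigma\in\N^{<\omega}:(y\res|\sigma|,\sigma)\in T\}.
\]
Call $T$ \emph{good} if $T(y)$ is well-founded, that is, has no infinite
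branch, for some $y$. In a well-founded tree, the rank of a node is the
least ordinal greater than the ranks of its children. The rank of the tree
is that of its root. We use the following classical facts
\cite{Kechris95,Moschovakis09}.

\begin{enumerate}[label=(D\arabic*),leftmargin=3em]
\item The class $\bS^1_2$ contains the analytic and coanalytic sets. It is
closed under countable unions and intersections, Borel preimages and
projections, and it does not contain $\bP^1_2$. The effective versions of
these statements hold for $\Sigma^1_2$.
\item For every $\bS^1_2$ set $A\subseteq2^\omega$ there are trees $T_x$ on
$2\times\N$ such that level $n$ of $T_x$ depends only on $x\res n$, and
$x\in A$ iff $T_x$ is good. If $A$ is $\Sigma^1_2$, the dependence can be
taken computable. Likewise, every $\Sigma^1_2$ set $A\subseteq\N$ has the
form $\{e:T_e\text{ is good}\}$ for a uniformly computable family $T_e$.
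\item (Basis theorem.) Every nonempty $\Sigma^1_2$ subset of $2^\omega$ has
a $\Delta^1_2$ member.
\item (Hurewicz; see \cite[21.18]{Kechris95}.) If an analytic subset $O$ of
a Polish space is not $F_\sigma$, then there is a Cantor set $C$ in that
space such that $C\setminus O$ is countable and dense in $C$.
\end{enumerate}
The ordinal $\delta^1_2$ is the supremum of the order types of the
$\Delta^1_2$ well-orderings of $\N$. It is countable and is not itself such
an order type.

\begin{definition}[Proof systems]\label{def:system}
A \emph{$\bS^1_2$ proof system} is a $\bS^1_2$ set of triples
$(p,\Gamma,\Phi)\in2^\omega\times2^{\Form}\times\Form$, read as ``$p$ codes
a proof of $\Phi$ from $\Gamma$''. It is \emph{effective} if this set is
$\Sigma^1_2$. It is \emph{sound and strongly complete} over $\cK$ if $\Phi$
has a proof from $\Gamma$ exactly when $\Gamma\models_\cK\Phi$.
\end{definition}

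Some definability condition is needed, since otherwise the consequence
relation could be declared a set of rules. The present condition is weak.
Consider any calculus with countably many judgments, such as formulas of a
larger language or labeled sequents, and a Borel set of rule instances. A
derivation is a countable labeled tree. Its local correctness is Borel and
its well-foundedness is coanalytic, so the calculus is a $\bS^1_2$ proof
system. The same holds for non-well-founded derivations whose infinite
branches must satisfy a Borel condition. The definition does not cover proofs
whose correctness is itself a complete $\Pi^1_2$ property, as in
$\beta$-logic.

\subsection{Why finite step bounds do not suffice}

\begin{example}\label{ex:fan}
Let $\square^{\le n}$ mean ``at the positions $0,\ldots,n$''. The linear-time
rule for always suggests inferring $\Po_{\ge r}(\square a)$ from all the
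formulas $\Po_{>r}(\square^{\le n}a)$. Take a root labeled $a$ and, for every
$n$, attach a chain of $n$ further $a$-states that ends in a sink without
$a$. Give all edges weight $1$. For $r=1/2$, all premises hold at the root
and the conclusion fails.
\end{example}

This familiar example only shows that one particular rule is unsound for
reasoning from premises. The next section excludes every replacement within
Definition~\ref{def:system}.

\section{Consequence from infinite premise sets}\label{sec:hard}

\subsection{The upper bound and the coding of trees}

\begin{proposition}[Upper bound]\label{prop:upper}
The relation $\Gamma\models_\cK\Phi$ is $\bP^1_2$. For PoCTL it is
$\Pi^1_2$.
\end{proposition}
\begin{proof}
Code by a real a set $S\subseteq\N$, the set
$\{(s,t,q):q\in Q,\ P(s,t)>q\}$, and a labeling $\cL:S\to2^{\Form}$. That
$P$ is normalized and of the kind required by $\cK$ is an arithmetical
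condition. By induction on formulas, $\cL$ is the truth labeling iff it
satisfies every semantic clause, with traces read from $\cL$. The clause for
$\Po_{>r}(O(\bar\Phi))$ is an equivalence between a membership statement and
an analytic statement. The clause for $\Po_{\ge r}$ reduces to those for
$\Po_{>q}$ with $q<r$. By (D1), the correct codes form a $\bS^1_2$ set, and
the existence of a countermodel is $\bS^1_2$. For PoCTL all these conditions
are uniformly effective.
\end{proof}

Let $O\in\cO$ be a $k$-ary operator that is not open. There are then a word
$w\in O$ and words $w_n\notin O$ such that $w_n$ agrees with $w$ at the
positions $0,\ldots,n$. Take distinct atoms $a_1,\ldots,a_k$, atoms $b_j$ for
$j\in\N$, and atoms $p_\sigma$ for $\sigma\in\N^{<\omega}$. For
$\tau\in2^n$, the formula $\bar b^{\,\tau}$ says that $b_0,\ldots,b_{n-1}$
have the truth values listed in $\tau$. For a tree $T$ on $2\times\N$, let
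$\Gamma_T$ consist of
\begin{align*}
\text{(T1)}\quad&p_\varepsilon,\qquad\neg\Po_{>0}(O(\bar a)),\\
\text{(T2)}\quad&\AX^{|\sigma|}\bigl(p_\sigma\to\bar a^{\,w(|\sigma|)}\bigr)
 &&(\sigma\in\N^{<\omega}),\\
\text{(T3)}\quad&\bar b^{\,\tau}\to
 \AX^{|\sigma|}(p_\sigma\to\EX p_{\sigma i})
 &&((\tau,\sigma i)\in T).
\end{align*}

\begin{lemma}[Tree coding]\label{lem:coding}
If $T$ is good, then $\Gamma_T$ has a model in $\KS$. Conversely, let
$M\in\PKS$ and $M,s\models\Gamma_T$, and put $y(j)=1$ iff $s\models b_j$.
Then $T(y)$ is well-founded.
\end{lemma}
\begin{proof}
Let $T(y)$ be well-founded. Take as states the nodes $\sigma\in T(y)$ and
new states $t_{n,j}$ for $j>n$. Put edges of weight $1$ from $\sigma$ to its
children in $T(y)$ and to $t_{|\sigma|,|\sigma|+1}$, and from $t_{n,j}$ to
$t_{n,j+1}$. Make $p_\sigma$ true only at $\sigma$. Give $\bar a$ the values
$w(|\sigma|)$ at $\sigma$ and $w_n(j)$ at $t_{n,j}$, and give $b_j$ the value
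$y(j)$ at the root. Then (T2) and (T3) hold at the root. Every path from the
root leaves $T(y)$ at some level $n$, and so has trace $w_n\notin O$. Thus
(T1) holds as well.

For the converse, suppose that $z$ is an infinite branch of $T(y)$. By (T3)
we can choose successively the states of a $\frac12$-path $s=s_0,s_1,\ldots$
with $s_n\models p_{z\res n}$. By (T2) its trace is $w\in O$. Its possibility
is at least $1/2$, which contradicts (T1).
\end{proof}

\begin{theorem}[No $\bS^1_2$ proof system]\label{thm:hard}
Suppose that $\cO$ contains an operator that is not open. Then
$\{\Gamma:\Gamma\models_\cK\false\}$ is $\bP^1_2$-complete under continuous
reductions, and no $\bS^1_2$ proof system for $\mathrm{Po}(\cO)$ is sound
and strongly complete over $\cK$. This applies to PoCTL, PoCTL$^*$, CTL and
CTL$^*$.
\end{theorem}
\begin{proof}
Let $A$ be $\bS^1_2$ and take $T_x$ from (D2). Whether a given formula
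belongs to $\Gamma_{T_x}$ depends on finitely many bits of $x$, so
$x\mapsto\Gamma_{T_x}$ is continuous. By Lemma~\ref{lem:coding},
$x\notin A$ iff $\Gamma_{T_x}\models_\cK\false$. Together with
Proposition~\ref{prop:upper}, this proves completeness. The sets $\Gamma$
from which a $\bS^1_2$ proof system proves $\false$ form a $\bS^1_2$ set. By
(D1), it cannot be $\bP^1_2$-complete.
\end{proof}

\begin{remark}
The nonexistence of a proof system passes to every logic with a countable
syntax into which CTL translates formula by formula, such as the modal
$\mu$-calculus over serial structures. Probabilistic CTL behaves differently.
The probability of an until event is a sum over finite paths, so the semantic
clauses are Borel, and the proof of Proposition~\ref{prop:upper} makes
consequence over countable Markov chains coanalytic. Thus probabilistic CTL
is harder than finitely-valued PoCTL for single formulas \cite{CK25,Li25},
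and easier for infinite premise sets.
\end{remark}

\subsection{Premises generated by one formula}\label{sec:schema}

The sets $\Gamma_T$ use infinitely many atoms and list the tree explicitly.
We now obtain the effective lower bound from finitely many atoms and a
single formula with a variable step bound.

A \emph{program} has counters $C_0,\ldots,C_d$, an oracle $y\in2^\omega$, and
finitely many lines. Each line $\ell$ carries one of the following
instructions, where $i\ge1$.
\begin{itemize}[leftmargin=2em]
\item \textsf{inc}: increment $C_i$ and go to $\ell'$.
\item \textsf{test}: if $C_i=0$, go to $\ell'$; otherwise decrement $C_i$ and
go to $\ell''$.
\item \textsf{guess}: set $C_i$ to an arbitrary natural number and go to
$\ell'$.
\item \textsf{read}: go to $\ell'$ if $y(C_0)=1$ and to $\ell''$ otherwise,
and increment $C_0$.
\item \textsf{halt}.
\end{itemize}
On input $e$ the program starts at line $\ell_0$, with $C_1=e$ and all other
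counters $0$. It \emph{accepts} $e$ if there is an oracle $y$ for which all
runs on input $e$ are finite.

\begin{lemma}\label{lem:program}
Some program accepts a $\Sigma^1_2$-complete set.
\end{lemma}
\begin{proof}
Take the trees $T_e$ given by (D2) for a $\Sigma^1_2$-complete set. In round
$n$, the program has stored $e$, $y\res n$ and a sequence $\sigma$ of length
$n$. It decides whether $(y\res n,\sigma)\in T_e$, which can be done with
\textsf{inc} and \textsf{test} \cite{Minsky67}, and halts if not. Otherwise
it reads $y(n)$, guesses the next entry of $\sigma$, and starts round $n+1$.
Its infinite runs correspond to the infinite branches of $T_e(y)$.
\end{proof}

\begin{theorem}[One premise scheme]\label{thm:schema}
There is a PoCTL formula $\Lambda(n)$, in which the parameter $n$ occurs
only as the bound of $\Until^{\le n}$, such that
\[
 \bigl\{\Phi:\{\Lambda(n):n\in\N\}\models_\cK\Phi\bigr\}
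\]
is $\Pi^1_2$-complete. Hardness holds for conclusions $\Phi$ over the
finitely many atoms of $\Lambda$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Fix the program of
Lemma~\ref{lem:program}. Use an atom for each line, an atom $b$, and atoms
$p_i,o_i$ for $0\le i\le d$. Let $m$ be the disjunction of the line atoms.
Put
\begin{align*}
 K_i(n)&=\EX\Po_{>1/2}(p_i\Until^{\le n}o_i),&
 V_i(n)&=K_i(n+1)\wedge\neg K_i(n),\\
 R_i(n,n')&=V_i(n)\to\AX(m\to V_i(n')),&
 \Keep_i(n)&=\textstyle\bigwedge_{j\ne i}R_j(n,n).
\end{align*}
The formula $V_i(n)$ will mean $C_i=n$. Since $K_i(n+1)$ is equivalent to
$\EX(o_i\vee(p_i\wedge K_i(n)))$, the bounds $n+1$ and $n+2$ can be reduced
to $n$. For each line $\ell$, define $I_\ell(n)$ by Table~\ref{tab:instr}.

\begin{table}[htbp]
\centering
\caption{The formula attached to a program line.}\label{tab:instr}
\small
\begin{tabular}{ll}
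\toprule
Instruction & $I_\ell(n)$\\
\midrule
\textsf{inc} & $\EX\ell'\wedge R_i(n,n+1)\wedge\Keep_i(n)$\\
\textsf{test} & $(V_i(0)\to\EX\ell')\wedge(V_i(n+1)\to\EX\ell'')$\\
 & $\quad{}\wedge R_i(0,0)\wedge R_i(n+1,n)\wedge\Keep_i(n)$\\
\textsf{guess} & $\EX(\ell'\wedge V_i(n))\wedge\Keep_i(n)$\\
\textsf{read} & $(b\to\EX\ell')\wedge(\neg b\to\EX\ell'')
 \wedge R_0(n,n+1)\wedge\Keep_0(n)$\\
\textsf{halt} & $\true$\\
\bottomrule
\end{tabular}
\end{table}

Let $\Lambda(n)$ be the conjunction of
\begin{gather}
 \AG\textstyle\bigwedge_\ell(\ell\to I_\ell(n)),\label{eq:sim}\\
 \EF(m\wedge V_0(n)\wedge b)\to\AG(m\wedge V_0(n)\to b),\label{eq:oracle}\\
 \neg\Po_{>0}(\square m).\label{eq:term}
\end{gather}
Put $\Psi_e=\ell_0\wedge V_1(e)\wedge\bigwedge_{j\ne1}V_j(0)$. We show that
$e$ is accepted iff $\{\Lambda(n):n\in\N\}\cup\{\Psi_e\}$ is satisfiable over
$\cK$. The map $e\mapsto\neg\Psi_e$ is then the required reduction.

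Suppose that all runs on input $e$ with oracle $y$ are finite. Take as states
the reachable configurations $(\ell,k_0,\ldots,k_d)$ and new states $t_{i,j}$
for $i\le d$ and $j\in\N$. Label a configuration by its line, and also by $b$
if $y(k_0)=1$. Label $t_{i,0}$ by $o_i$ and each $t_{i,j+1}$ by $p_i$. Put
edges of weight $1$ from a configuration to its successor configurations and
to all the $t_{i,k_i+1}$, from $t_{i,j+1}$ to $t_{i,j}$, and from $t_{i,0}$
to itself. At a configuration, $K_i(n)$ holds iff $k_i+1\le n$, so $V_i(n)$
holds iff $k_i=n$. Hence the initial configuration satisfies $\Psi_e$,
\eqref{eq:sim} and \eqref{eq:oracle}. It satisfies \eqref{eq:term} because
there is no infinite run.

Conversely, let a state $s$ of some $M\in\PKS$ satisfy $\Psi_e$ and all
$\Lambda(n)$. Put $y(n)=1$ iff $s\models\EF(m\wedge V_0(n)\wedge b)$. Say that
$t$ \emph{represents} $(\ell,k_0,\ldots,k_d)$ if $t$ is reached from $s$ by a
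$\frac12$-path and satisfies $\ell\wedge\bigwedge_iV_i(k_i)$. By the
definition of $y$ and \eqref{eq:oracle}, such a $t$ satisfies $b$ iff
$y(k_0)=1$. It also satisfies $I_\ell(n)$ for every $n$. Given a successor
configuration, the appropriate $\mathsf{EX}$ conjunct supplies a state $t'$
with $P(t,t')>1/2$ that carries the new line and, after \textsf{guess}, the
chosen value. The conjuncts $R_j$ give $t'$ all remaining counter values. So
$t'$ represents the successor configuration. Since $s$ represents the initial
configuration, an infinite run would give an infinite $\frac12$-path of
$m$-states from $s$. This contradicts \eqref{eq:term}.
\end{proof}

\subsection{Finitely branching structures}

Both reductions above use states with infinitely many successors. Forbidding
such states moves the boundary from open operators to $F_\sigma$ operators.

\begin{theorem}[Finite branching]\label{thm:fb}
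Consider the members of $\cK$ in which every state has finitely many edges of
positive weight. If every operator in $\cO$ is $F_\sigma$, as in PoCTL,
consequence over these structures is coanalytic. Otherwise it is
$\bP^1_2$-complete under continuous reductions. The latter case includes
PoCTL$^*$ and CTL$^*$.
\end{theorem}
\begin{proof}
Let $O=\bigcup_jO_j$ with each $O_j$ closed. By K\"onig's lemma,
$\Po_{>r}(O(\bar\Phi))$ holds at $s$ iff, for some $j$ and some $q\in Q$ with
$q>r$, there are arbitrarily long finite $q$-paths from $s$ whose traces are
prefixes of words of $O_j$. This is a Borel condition, and so is finite
branching. The proof of Proposition~\ref{prop:upper} now gives both upper
bounds.

Suppose that a $k$-ary $O\in\cO$ is not $F_\sigma$, and take $C$ from (D4).
Passing to a relatively clopen subset, assume that all words in $C$ begin
with the same letter $c_0$. Any countable dense subset of a Cantor set can be
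mapped onto any other by a homeomorphism. So there is a homeomorphism
$g:2^\omega\to C$ such that $g(x)\in O$ iff $x$ has infinitely many ones. For
$\sigma\in\N^n$ and $z\in\N^\omega$, put
\[
 \sigma^*=0^{\sigma(0)}1\cdots0^{\sigma(n-1)}1\,0^\omega,\qquad
 z^*=0^{z(0)}1\,0^{z(1)}1\cdots .
\]
Use atoms $p_v$ for the nonempty words $v$ over $2^k$. Given $T$, take the
premises $p_{c_0}$ and $\neg\Po_{>0}(O(\bar a))$, all formulas
$\AX^{|v|}(p_{vc}\to\bar a^{\,c})$, where $v$ may be empty, and the formulas
\[
 \bar b^{\,\tau}\to\AX^{|v|-1}(p_v\to\EX p_{vc})
\]
for which $v$ is nonempty and $vc$ is a prefix of $g(\sigma^*)$ for some
$(\tau,\sigma)\in T$. For $T=T_x$ this set depends continuously on $x$. It
remains to show that it has a finitely branching model iff $T$ is good.

Let $T(y)$ be well-founded, and let $X$ be the closure of
$\{\sigma^*:\sigma\in T(y)\}$. A point of $X$ with infinitely many ones would
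be $z^*$ for a branch $z$ of $T(y)$. Thus $g(X)$ is a compact set disjoint
from $O$. Take as states the nonempty prefixes of its words, with edges of
weight $1$ from $v$ to $vc$. Label $v$ by $p_v$ and by its last letter, and
interpret the $b_j$ by $y$. The traces of the paths from $c_0$ are exactly the
words of $g(X)$, so all premises hold there.

Conversely, read $y$ from a model as before, and suppose that $z$ is a branch
of $T(y)$. Since $(z\res n)^*$ converges to $z^*$, each prefix of $g(z^*)$ is
a prefix of some $g((z\res n)^*)$. The premises therefore yield an infinite
$\frac12$-path with trace $g(z^*)\in O$, a contradiction.

Finally, the operator $\square\lozenge$ is not $F_\sigma$, by the Baire
category theorem.
\end{proof}

For $\square\lozenge$ we have $k=1$, so the models constructed in this proof
have at most two successors per state.

\section{The strongly complete axiomatization}\label{sec:ax}

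\subsection{The axiomatic system \texorpdfstring{$\Ax_\cK$}{Ax}}

We repair the rule of Example~\ref{ex:fan} by continuing the step bounds
through the countable ordinals.

For each non-open $O\in\cO$, fix an automaton with countably many states and
transitions $u\xrightarrow{c}u'$, such that $O$ is the set of words labeling
an infinite run from the initial state. There is no acceptance condition.
Such an automaton exists because $O$, being Borel, is the projection of the
set of branches of a tree on $2^k\times\N$, whose nodes can serve as states.
Let $O_u$ be the set of words labeling an infinite run from $u$. For the
initial state we identify $O_u$ with $O$. PoCTL needs only the automaton for
$\square$, which has one state and one loop labeled $1$.

Call the members of $\Form$ \emph{base formulas}. For tuples $\bar\Phi$ of
base formulas, introduce the \emph{auxiliary formulas}
$\Po_{\sim r}(O_u(\bar\Phi))$, interpreted as before, and
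\[
 G^\alpha_r(u,\bar\Phi),\qquad H^\alpha_r(u,\bar\Phi),\qquad N_j
 \qquad(\alpha<\omega_1,\ r\in Q,\ j\in\N).
\]
\emph{Extended formulas} $\Theta$ are built from base and auxiliary formulas
by $\neg$, $\wedge$ and $\dia r$ for $r\in Q$. The formula $N_j$ holds at a
state of $M$ iff $P$ takes at most $j$ values in $(0,1)$. The truth of
$G^\alpha_r$ and $H^\alpha_r$ is defined by recursion on $\alpha$, reading E5
and E6 below as equivalences. For $\square$ and finite $n$, the formula
$H^n_r$ means $\Po_{>r}(\square^{\le n}\Phi)$.

A \emph{basic rule} is a pair $\Delta/\Theta$ of a set of premises and a
conclusion. Most of our axioms and rules come in pairs, which we call
\emph{expansions}. For a countable, possibly empty, family $(\Theta_i)$:
\begin{itemize}[leftmargin=2em]
\item $\Theta\approx\bigvee_i\Theta_i$ stands for the axioms
$\Theta_i\to\Theta$ and the basic rule $\{\neg\Theta_i\}_i/\neg\Theta$;
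\item $\Theta\approx\bigwedge_i\Theta_i$ stands for the axioms
$\Theta\to\Theta_i$ and the basic rule $\{\Theta_i\}_i/\Theta$.
\end{itemize}
An expansion \emph{holds} in $M$ if its two sides agree at every state. For a
nonempty word $v=c_0\cdots c_n$, put
\[
 \bar\Phi^v_r=\bar\Phi^{c_0}\wedge\dia r\bigl(\bar\Phi^{c_1}\wedge
 \cdots\wedge\dia r\bar\Phi^{c_n}\bigr),
\]
with the modalities nested to the right.

The system $\Ax_\PKS$ has the following axioms and expansions. Here $q$ and
$r$ range over $Q$, except that $r=1$ is allowed in E1 and E2. In these two
schemes, $\varphi$ is any expression that makes the left side an extended
formula.
\begin{align*}
\text{A1. }&\text{All instances of propositional tautologies.}\\
\text{A2. }&[r](\Theta\to\Theta')\to(\dia r\Theta\to\dia r\Theta')\\
\text{A3. }&\dia r\true\\
\text{E1. }&\Po_{>r}(\varphi)\approx\textstyle\bigvee_{q>r}\Po_{>q}(\varphi)\\
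\text{E2. }&\Po_{\ge r}(\varphi)\approx\textstyle\bigwedge_{q<r}\Po_{>q}(\varphi)\\
\text{E3. }&\Po_{>r}(O(\bar\Phi))\approx
 \textstyle\bigvee\{\bar\Phi^v_r:v\ne\varepsilon,\ v(2^k)^\omega\subseteq O\}
 \qquad(O\in\cO\text{ open})\\
\text{E4. }&\Po_{>r}(O_u(\bar\Phi))\approx
 \textstyle\bigvee_{u\xrightarrow{c}u'}
 \bigl(\bar\Phi^c\wedge\dia r\Po_{>r}(O_{u'}(\bar\Phi))\bigr)\\
\text{E5. }&H^\alpha_r(u,\bar\Phi)\approx
 \textstyle\bigvee_{u\xrightarrow{c}u'}
 \bigl(\bar\Phi^c\wedge\dia rG^\alpha_r(u',\bar\Phi)\bigr)\\
\text{E6. }&G^\alpha_r(u,\bar\Phi)\approx
 \textstyle\bigwedge_{\beta<\alpha}H^\beta_r(u,\bar\Phi)
\end{align*}
There is one further scheme of basic rules. It is taken with
$\lambda=\omega_1$ unless stated otherwise:
\[
 (\Omega_\lambda)\qquad
 \{G^\alpha_r(u,\bar\Phi):\alpha<\lambda\}\ \big/\
 \Po_{\ge r}(O_u(\bar\Phi)).
\]
The systems $\Ax_\FVPKS$ and $\Ax_\KS$ also have the axioms
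\[
 \text{A4. }\ N_j\to\neg\bigwedge_{i=0}^{j}\dia0^{m_i}
 \bigl(\dia{r_i}\Theta_i\wedge\neg\dia{r_i'}\Theta_i\bigr),
\]
where $m_i\in\N$ and $r_0<r_0'<r_1<\cdots<r_j<r_j'$ lie in $Q$. Finally,
$\Ax_\FVPKS$ has the expansion $\true\approx\bigvee_jN_j$, and $\Ax_\KS$ has
the axiom $N_0$.

\emph{Contexts} are generated by $C::=\#\mid\Theta\to C\mid[r]C$, and
$C(\Theta)$ is the result of substituting $\Theta$ for $\#$. The inference
rules are:
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item From $\Theta$ and $\Theta\to\Theta'$ infer $\Theta'$.
\item From a theorem $\Theta$ infer $[r]\Theta$.
\item For a basic rule $\Delta/\Theta$ and a context $C$, from
$C(\Theta')$ for all $\Theta'\in\Delta$ infer $C(\Theta)$.
\end{enumerate}
The theorems form the least set that contains the axioms and is closed under
R1--R3. We write $\Gamma\vdash_\cK\Theta$ if $\Theta$ lies in the least set
that contains $\Gamma$ and the theorems and is closed under R1 and R3. By A1,
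A2, R1 and R2, each $\dia r$ is a normal modal operator. In particular, it is
monotone, preserves $\false$, and distributes over finite disjunctions.

For later use we allow two variations, in this subsection and the next. The
ordinal $\lambda$ may be any infinite ordinal up to $\omega_1$, and the
system may include a countable set $\cE$ of additional expansions between
base formulas. Call $M\in\cK$ \emph{admissible} if $\cE$ holds in $M$ and
$\Omega_\lambda$ preserves truth at every state of $M$.

\begin{lemma}[Ordinal bounds]\label{lem:ordinal}
A state $s$ satisfies $G^\alpha_r(u,\bar\Phi)$ for all $\alpha<\omega_1$ iff
some infinite $r$-path from $s$ has its $\bar\Phi$-trace in $O_u$. Hence
$\Omega_{\omega_1}$ preserves truth at every state of every structure.
\end{lemma}
\begin{proof}
Write $(s,u)\Rightarrow(t,u')$ if $P(s,t)>r$ and $u\xrightarrow{c}u'$ for the
letter $c$ with $s\models\bar\Phi^c$. The paths in question are the
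projections of the infinite $\Rightarrow$-chains from $(s,u)$. Let $Z_\alpha$
be the set of pairs $(s,u)$ with $s\models G^\alpha_r(u,\bar\Phi)$. Thus a
pair is in $Z_\alpha$ iff, for each $\beta<\alpha$, it has a successor in
$Z_\beta$. By induction, all pairs on an infinite chain lie in every
$Z_\alpha$. Conversely, the $Z_\alpha$ are decreasing subsets of a countable
set, so $Z_\gamma=Z_{\gamma+1}$ for some $\gamma<\omega_1$. Each pair in
$Z_\gamma$ then has a successor in $Z_\gamma$ and starts an infinite chain.
The last claim holds because an infinite $r$-path has possibility at least
$r$.
\end{proof}

\begin{proposition}[Soundness]\label{prop:sound}
If $\Gamma\vdash_\cK\Theta$, then every state of an admissible structure that
satisfies $\Gamma$ satisfies $\Theta$.
\end{proposition}
\begin{proof}
A2, A3 and E3 follow from Lemma~\ref{lem:open} and normalization. E1 and E2
follow from the density of the rationals. E4 follows from
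\[
 \Po_s(O_u(\bar\Phi))=\sup\bigl\{\min\bigl(P(s,t),\Po_t(O_{u'}(\bar\Phi))\bigr):
 t\in S,\ u\xrightarrow{c}u',\ s\models\bar\Phi^c\bigr\},
\]
and E5 and E6 hold by definition. In A4, the $i$th conjunct implies that some
edge has its weight in $(r_i,r_i']$, so the conjunction requires $j+1$
different weights in $(0,1)$. The remaining postulates on the $N_j$ hold by
the definitions of $\FVPKS$ and $\KS$. Thus all axioms are true, and all basic
rules preserve truth at every state. By induction on $C$, so does R3. The
rule R2 is applied only to theorems, which are true at all states.
\end{proof}

\subsection{Hintikka structures}

For $\gamma<\omega_1$, let $\cF_\gamma$ be the set of extended formulas all of
whose ordinal superscripts are below $\gamma$. It is countable, contains
$\Form$, and is closed under $\neg$, $\wedge$ and $\dia r$. If it contains the
left side of an expansion, it contains all formulas on the right side. Only
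countably many basic rules have their conclusion in $\cF_\gamma$.

\begin{definition}
A \emph{Hintikka structure} is a triple $(S,P,\cL)$, with $S$ countable, $P$
normalized and $\cL:S\to2^{\cF_\gamma}$ for some $\gamma<\omega_1$, such that
every $s\in S$ meets the following conditions.
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item For $\Theta\in\cF_\gamma$, one of $\Theta$ and $\neg\Theta$ is in
$\cL(s)$. No finite conjunction of members of $\cL(s)$ has a negation that is
a theorem.
\item For every basic rule with conclusion in $\cF_\gamma$, the set $\cL(s)$
contains the conclusion or the negation of a premise.
\item For $\Theta\in\cF_\gamma$ and $r\in Q$, we have
$\dia r\Theta\in\cL(s)$ iff there is a $t$ with $P(s,t)>r$ and
$\Theta\in\cL(t)$.
\end{enumerate}
It is \emph{rooted at} $s_0$ if every state is reached from $s_0$ by a
$0$-path.
\end{definition}

By (H1), membership in $\cL(s)$ respects the Boolean connectives, and $\cL(s)$
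contains the axioms that lie in $\cF_\gamma$. With (H2), it follows that
membership respects each expansion whose left side is in $\cF_\gamma$. For
instance, if $\Theta\approx\bigvee_i\Theta_i$, then $\Theta\in\cL(s)$ iff some
$\Theta_i\in\cL(s)$.

The ordinal $\gamma$ cannot be fixed in advance, because each use of
$\Omega_\lambda$ may call for a new ordinal. We therefore construct all states
together, by finite approximations.

\begin{proposition}[Existence]\label{prop:henkin}
Let $\Gamma\cup\{\Phi\}\subseteq\Form$ and $\Gamma\nvdash_\cK\Phi$. There is a
Hintikka structure rooted at a state $s_0$ with
$\Gamma\cup\{\neg\Phi\}\subseteq\cL(s_0)$.
\end{proposition}
\begin{proof}
A \emph{diagram} $\cD$ is a finite tree with root $s_0$, in which each node
$s$ carries a finite set $F_s$ of extended formulas and each edge $(s,t)$
carries a rational $q_{st}\in(0,1)$. Define
\[
 \chi_s=\bigwedge F_s\wedge\bigwedge_{t\text{ a child of }s}\dia{q_{st}}\chi_t,
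 \qquad \chi(\cD)=\chi_{s_0}.
\]
Call $\cD$ \emph{consistent} if $\Gamma\nvdash_\cK\neg\chi(\cD)$. Let
$\cD[s:\Theta]$ be the result of adding $\Theta$ to $F_s$. A consistent
diagram has the following three extension properties.

\smallskip\noindent
\emph{(a) One of $\cD[s:\Theta]$ and $\cD[s:\neg\Theta]$ is consistent.}
Distributing the diamonds on the branch to $s$ over a disjunction shows that
$\chi(\cD)\to\chi(\cD[s:\Theta])\vee\chi(\cD[s:\neg\Theta])$ is a theorem.

\smallskip\noindent
\emph{(b) For a basic rule $\Delta/\Theta$, either $\cD[s:\Theta]$ is
consistent, or $\cD[s:\neg\Theta']$ is consistent for some
$\Theta'\in\Delta$.}
Let $s_0,\ldots,s_n=s$ be the branch to $s$, with edge labels
$q_1,\ldots,q_n$. Let $\psi_i$ be $\chi_{s_i}$ without the conjunct for the
child $s_{i+1}$, and put
\[
 C=\psi_0\to[q_1]\bigl(\psi_1\to\cdots[q_n](\chi_s\to\#)\cdots\bigr).
\]
For $n=0$ this is $\chi_s\to\#$. By induction on $n$, the formula
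$C(\Xi)\leftrightarrow\neg\chi(\cD[s:\neg\Xi])$ is a theorem for every $\Xi$.
If all the diagrams $\cD[s:\neg\Theta']$ are inconsistent, then
$\Gamma\vdash_\cK C(\Theta')$ for all $\Theta'\in\Delta$. By R3,
$\Gamma\vdash_\cK C(\Theta)$. So $\cD[s:\neg\Theta]$ is inconsistent, and
$\cD[s:\Theta]$ is consistent by (a).

\smallskip\noindent
\emph{(c) If $\dia q\Theta\in F_s$ and $q>0$, then adding a new child of $s$
with the set $\{\Theta\}$ and the edge label $q$ preserves consistency.}
This only repeats a conjunct of $\chi_s$.

\smallskip
Start with the one-node diagram $\cD_0$ carrying $\{\neg\Phi\}$, which is
consistent. We build an increasing sequence of consistent diagrams $\cD_n$.
Let $\gamma_n$ be the least ordinal above all superscripts in $\cD_n$. At
stage $n$, record the following tasks for each node $s$ of $\cD_n$: apply (a)
to each formula of $\cF_{\gamma_n}$; apply (b) to each basic rule with
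conclusion in $\cF_{\gamma_n}$; and apply (c) to each $\dia q\Theta\in F_s$
with $q>0$. Each stage records countably many tasks. By dovetailing, we can
perform one task per stage in such a way that every recorded task is
eventually performed.

Let $\gamma=\sup_n\gamma_n$, so that $\cF_\gamma=\bigcup_n\cF_{\gamma_n}$.
Let $S$ be the union of the trees, and $\cL(s)$ the union of the sets carried
by $s$. Put $P(s,t)=q_{st}$ on tree edges and $P(s,t)=0$ elsewhere. A refutable
conjunction at any node would make some $\chi(\cD_n)$ refutable. Hence (a)
gives (H1), and (b) gives (H2). The negation of a member of $\Gamma$ cannot
occur at the root of a consistent diagram, so $\Gamma\subseteq\cL(s_0)$.

For (H3), let $\dia r\Theta\in\cL(s)$. By E1, $\dia q\Theta\in\cL(s)$ for some
$q>r$, and (c) supplies the required child. Conversely, let $P(s,t)=q>r$ and
$\Theta\in\cL(t)$, and suppose that $\neg\dia r\Theta\in\cL(s)$. In some
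$\cD_n$, the formula $\chi_s$ then implies
$\dia q\Theta\wedge\neg\dia r\Theta$, which E1 refutes. This contradicts
consistency. Finally, A3 and (H3) show that $P$ is normalized.
\end{proof}

\begin{proposition}[Rounding the weights]\label{prop:round}
In a rooted Hintikka structure for $\Ax_\FVPKS$, the function $P$ can be
replaced by one with finite range. For $\Ax_\KS$, it can be replaced by one
with values in $\{0,1\}$. In both cases the result is a Hintikka structure
with the same labels.
\end{proposition}
\begin{proof}
The root contains some $N_j$, and for $\Ax_\KS$ we can take $j=0$. Put
\[
 v(s,\Theta)=\sup\{P(s,t):\Theta\in\cL(t)\}.
\]
Condition (H3) says that $\dia r\Theta\in\cL(s)$ iff $v(s,\Theta)>r$. Suppose
that $v$ takes $j+1$ values $v(t_0,\Theta_0)<\cdots<v(t_j,\Theta_j)$ in
$(0,1)$. Choose rationals as in A4 with $r_i<v(t_i,\Theta_i)\le r_i'$, and let
$m_i$ be the length of a $0$-path from the root to $t_i$. By (H3), the root
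contains all the conjuncts in A4, contrary to (H1). So $v$ takes at most $j$
values in $(0,1)$.

Let $Y$ consist of these values together with $0$ and $1$, and put
$P'(s,t)=\min\{x\in Y:x\ge P(s,t)\}$. If $\Theta\in\cL(t)$, then
$P(s,t)\le P'(s,t)\le v(s,\Theta)$. Hence $P'$ determines the same function
$v$. So $P'$ is normalized and satisfies (H3). Conditions (H1) and (H2) do not
mention the weights.
\end{proof}

\begin{proposition}[Truth]\label{prop:truth}
Let $(S,P,\cL)$ be a Hintikka structure and $L(s)=\cL(s)\cap AP$. In
$M=(S,P,L)$, a base formula holds at $s$ iff it belongs to $\cL(s)$. Moreover,
$\cE$ holds in $M$, and $\Omega_\lambda$ preserves truth at every state.
\end{proposition}
\begin{proof}
Call $\Theta\in\cF_\gamma$ \emph{correct} if, at every state $s$, it holds iff
it belongs to $\cL(s)$. Atoms and $\true$ are correct. By (H1) and (H3),
correctness is preserved by $\neg$, $\wedge$ and $\dia r$. Since E1--E6 hold in
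$M$ and are respected by the labels, the left side of any of them is correct
whenever all formulas on its right side are.

We argue by induction on base formulas. Assume that the members of $\bar\Phi$
are correct, and let $r\in Q$. If $O$ is open, E3 shows that
$\Po_{>r}(O(\bar\Phi))$ is correct. Let $O$ be non-open. By E5, E6 and
induction on $\alpha<\gamma$, all formulas $G^\alpha_q(u,\bar\Phi)$ and
$H^\alpha_q(u,\bar\Phi)$ in $\cF_\gamma$ are correct. We show that
$\Po_{>r}(O_u(\bar\Phi))$ is correct.

Suppose that it belongs to $\cL(s)$. By E1, so does
$\Po_{>q}(O_u(\bar\Phi))$ for some $q>r$. By E4 and (H3), there are a
transition $u\xrightarrow{c}u'$ and a state $t$ such that
$s\models\bar\Phi^c$, $P(s,t)>q$ and $\Po_{>q}(O_{u'}(\bar\Phi))\in\cL(t)$.
Repeating this step with the same $q$ gives an infinite $q$-path with trace in
$O_u$. Its possibility is at least $q$, and so exceeds $r$.

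Suppose that it does not belong to $\cL(s)$, and let $q\in Q$ with $q>r$. By
E2, $\Po_{\ge q}(O_u(\bar\Phi))\notin\cL(s)$. By (H2) for $\Omega_\lambda$,
some $\neg G^\alpha_q(u,\bar\Phi)$ belongs to $\cL(s)$, and hence is true at
$s$. By Lemma~\ref{lem:ordinal}, no infinite $q$-path from $s$ has its trace
in $O_u$. So $\Po_s(O_u(\bar\Phi))\le q$. As $q$ was arbitrary,
$\Po_s(O_u(\bar\Phi))\le r$.

For both kinds of operator, the bound $>1$ and the bounds $\ge r$ are now
handled by E1 and E2. This completes the induction. The labels respect $\cE$,
so $\cE$ holds in $M$. If the conclusion of an instance of $\Omega_\lambda$ is
false at $s$, it is not in $\cL(s)$, and (H2) gives a premise that is false at
$s$.
\end{proof}

Propositions~\ref{prop:sound}--\ref{prop:truth} together give the following.

\begin{corollary}\label{cor:admissible}
For any $\lambda$ and $\cE$ as above, and
$\Gamma\cup\{\Phi\}\subseteq\Form$, we have $\Gamma\vdash_\cK\Phi$ iff $\Phi$
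holds at every state of an admissible structure at which $\Gamma$ holds.
\end{corollary}

\subsection{Strong completeness}

\begin{theorem}[Strong completeness]\label{thm:complete}
Let $\cO$ be a countable family of Borel path operators containing $\Next$,
and let $\cK$ be $\PKS$, $\FVPKS$ or $\KS$. For every set
$\Gamma\cup\{\Phi\}$ of formulas of $\mathrm{Po}(\cO)$, the system $\Ax_\cK$
satisfies
\[
 \Gamma\vdash_\cK\Phi\quad\Longleftrightarrow\quad\Gamma\models_\cK\Phi .
\]
\end{theorem}
\begin{proof}
Take $\lambda=\omega_1$ and $\cE=\varnothing$. By Lemma~\ref{lem:ordinal},
every member of $\cK$ is admissible. Apply Corollary~\ref{cor:admissible}.
\end{proof}

The case of PoCTL over $\FVPKS$ is the problem left open in \cite{Li25}.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
For $\cO$ and $\cK$ as in Theorem~\ref{thm:complete}, the following are
equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2.3em]
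\item Every operator in $\cO$ is open.
\item $\mathrm{Po}(\cO)$ has a sound and strongly complete calculus over $\cK$
with a countable syntax, well-founded derivations, and countably many
instances of axioms and infinitary rules.
\item $\mathrm{Po}(\cO)$ has a sound and strongly complete $\bS^1_2$ proof
system over $\cK$.
\end{enumerate}
\end{corollary}
\begin{proof}
Under (i), $\Ax_\cK$ contains neither ordinal superscripts nor
$\Omega_\lambda$. It then has countably many formulas, contexts and basic
rules, so Theorem~\ref{thm:complete} gives (ii). The discussion after
Definition~\ref{def:system} shows that (ii) implies (iii).
Theorem~\ref{thm:hard} shows that (iii) implies (i).
\end{proof}

\subsection{How many ordinals are needed}

For PoCTL, write $G^\alpha_r(\Psi)$ and $H^\alpha_r(\Psi)$, omitting the only
automaton state. For infinite $\lambda\le\omega_1$, let $\vdash^\lambda_\cK$
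denote derivability with $\Omega_\lambda$ and $\cE=\varnothing$. By
Corollary~\ref{cor:admissible}, $\Gamma\models_\cK\Phi$ always implies
$\Gamma\vdash^\lambda_\cK\Phi$. Only soundness depends on $\lambda$.

\begin{theorem}[The exact cutoff]\label{thm:ordinal}
For PoCTL and infinite $\lambda\le\omega_1$:
\begin{enumerate}[label=(\roman*),leftmargin=2.3em]
\item $\vdash^\lambda_\cK$ and $\models_\cK$ agree on all premise sets iff
$\lambda=\omega_1$;
\item they agree on all computable premise sets iff $\lambda\ge\delta^1_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Sufficiency.} For (i) this is Theorem~\ref{thm:complete}. For (ii), let
$\lambda\ge\delta^1_2$, let $\Gamma$ be computable, and suppose that
$\Gamma\not\models_\cK\Phi$. We must find an admissible countermodel.

In any structure, for $r\in Q$ and $\Psi\in\Form$, write
$s\rhd_{r,\Psi}t$ if $s\models\Psi\wedge\neg\Po_{\ge r}(\square\Psi)$ and
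$P(s,t)>r$. In that case $t$ also falsifies $\Po_{\ge r}(\square\Psi)$. There
is no infinite $\rhd_{r,\Psi}$-chain, since it would be a path of
$\Psi$-states of possibility at least $r$. These countably many relations
therefore have rank functions into one countable ordinal.

Consider the tuples consisting of a countermodel with its truth labeling, a
strict well-ordering $W$ of $\N$, and maps $f_{r,\Psi}:S\to\N$ such that
$s\rhd_{r,\Psi}t$ implies $f_{r,\Psi}(t)\mathrel Wf_{r,\Psi}(s)$. We have just
seen that such tuples exist. By the proof of Proposition~\ref{prop:upper},
their codes form a $\Sigma^1_2$ set. By (D3), we can choose one in which $W$
is $\Delta^1_2$, and so has order type below $\delta^1_2$.

In this model, let $s$ falsify $\Po_{\ge r}(\square\Psi)$, and let $\alpha$ be
the position of $f_{r,\Psi}(s)$ in $W$. We claim, by induction on $\alpha$,
that $s$ falsifies $H^\alpha_r(\Psi)$. Otherwise $s\rhd_{r,\Psi}t$ for some
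$t\models G^\alpha_r(\Psi)$. The position $\beta$ of $f_{r,\Psi}(t)$ is below
$\alpha$, so $t\models H^\beta_r(\Psi)$, contrary to the induction hypothesis.
Thus $s$ falsifies $G^{\alpha+1}_r(\Psi)$, where $\alpha+1<\lambda$. The model
is admissible.

\smallskip\noindent
\emph{Necessity.} Suppose that $T$ is good and that every well-founded $T(y)$
has rank at least $\lambda$. Form $\Gamma_T$ for the operator $\square$, with
$w=1^\omega$. It is satisfiable by Lemma~\ref{lem:coding}. We claim that
$\Gamma_T\vdash^\lambda_\cK\false$.

Let $s\models\Gamma_T$ and read $y$ from $s$. Then $T(y)$ is well-founded.
Suppose that $\sigma\in T(y)$ has rank at least $\alpha$, and that
$t\models p_\sigma$ is reached from $s$ by a $\frac12$-path with $|\sigma|$
edges. By (T2), $t\models a$. For each $\beta<\alpha$, some child $\sigma i$
has rank at least $\beta$, and (T3) gives $t\models\EX p_{\sigma i}$. Induction
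on $\alpha$ now yields $t\models G^\alpha_{1/2}(a)$. In particular, $s$
satisfies $G^\alpha_{1/2}(a)$ for all $\alpha<\lambda$. By (T1), it falsifies
$\Po_{\ge1/2}(\square a)$. So no model of $\Gamma_T$ is admissible, and the
claim follows from Corollary~\ref{cor:admissible}.

For (i) and countable $\lambda$, let $T(y)$ be one fixed well-founded tree of
rank at least $\lambda$.

For (ii) and $\lambda<\delta^1_2$, we need a computable $T$. Take a
$\Delta^1_2$ well-ordering $W$ of $\N$ of type at least $\lambda$, and code
binary relations by points of $2^\omega$. The singleton $\{W\}$ is
$\Sigma^1_2$. So (D2) gives trees $T_x$, depending computably on $x$, such
that $T_x$ is good iff $x=W$. For $y\in2^\omega$, let $x$ and $y'$ be its
subsequences at the even and odd positions. Let $T(y)$ consist of the empty
sequence and
\begin{itemize}[leftmargin=2em]
\item the sequences $0\sigma$ with
$\sigma\res\lfloor|\sigma|/2\rfloor\in T_x(y')$;
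\item the sequences $1\sigma$ such that the bits of $x$ contained in
$y\res|\sigma|$ do not refute that $\sigma$ is descending in the relation $x$.
\end{itemize}
This defines a computable tree $T$ on $2\times\N$. The tree $T(y)$ is
well-founded iff $T_x(y')$ is well-founded and $x$ has no infinite descending
sequence. This happens for some $y$, and only when $x=W$. In that case $T(y)$
contains $1\sigma$ for every $W$-descending $\sigma$, so its rank is at least
$\lambda$. The set $\Gamma_T$ is computable, which proves (ii).
\end{proof}

\section{Generalized PoCTL with continuous connectives}\label{sec:fuzzy}

A \emph{fuzzy structure over $\cK$} has a normalized transition function $P$
of the kind required by $\cK$, and a labeling $L:S\times AP\to[0,1]$. Fix a
countable set of continuous connectives $f:[0,1]^k\to[0,1]$. Fuzzy formulas
are given by
\[
 \theta::=a\mid f(\theta_1,\ldots,\theta_k)\mid\Po(\Next\theta)\mid
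 \Po(\theta_1\Until\theta_2)\mid\Po(\square\theta).
\]
Their values are $\|a\|(s)=L(s,a)$, pointwise application for $f$, and
\[
 \|\Po(\varphi)\|(s)=\sup_{\pi\text{ from }s}
 \min\bigl(\Po(\pi),\|\varphi\|(\pi)\bigr).
\]
For $\pi=s_0s_1\cdots$, the path values are
\begin{gather*}
 \|\Next\theta\|(\pi)=\|\theta\|(s_1),\qquad
 \|\square\theta\|(\pi)=\inf_j\|\theta\|(s_j),\\
 \|\theta_1\Until\theta_2\|(\pi)=\sup_j\min\bigl(\|\theta_1\|(s_0),\ldots,
 \|\theta_1\|(s_{j-1}),\|\theta_2\|(s_j)\bigr).
\end{gather*}
With the connectives $1$, $1-x$ and $\min$, this is the unbounded language of
GPoCTL \cite{LM15}, restricted to normalized transitions.

\subsection{Strong completeness for threshold statements}

Apply Section~\ref{sec:ax} to PoCTL over new atoms $[\theta>r]$, for fuzzy
formulas $\theta$ and $r\in Q$. We call the resulting base formulas
\emph{threshold statements}. In a fuzzy structure, $[\theta>r]$ holds at $s$
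iff $\|\theta\|(s)>r$. Read $[\theta>r]$ as $\true$ for $r<0$ and as $\false$
for $r\ge1$. The condition that $\theta$ has value $1$ is expressed by the set
$\{[\theta>r]:r\in Q\}$. Let $\cE$ consist of
\begin{align*}
\text{F1. }&[a>r]\approx\textstyle\bigvee_{q>r}[a>q],\\
\text{F2. }&[f(\bar\theta)>r]\approx\textstyle\bigvee_B\bigwedge_i
 \bigl([\theta_i>p_i]\wedge\neg[\theta_i>p'_i]\bigr),\\
\text{F3. }&[\Po(O(\bar\theta))>r]\approx\textstyle\bigvee_{q>r}
 \Po_{>q}\bigl(O([\theta_1>q],\ldots,[\theta_k>q])\bigr).
\end{align*}
Here $q,r\in Q$ and $O\in\{\Next,\Until,\square\}$. In F2, $B$ ranges over the
rational boxes $\prod_i(p_i,p_i']$ such that $f>r$ on $B\cap[0,1]^k$.

\begin{theorem}\label{thm:fuzzy}
The system $\Ax_\cK$ with F1--F3 is sound and strongly complete for threshold
statements in fuzzy structures over $\cK$.
\end{theorem}
\begin{proof}
The expansions hold in every fuzzy structure. For F1 this is clear, and for F2
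it follows from continuity. For F3, observe that
$\|O(\bar\theta)\|(\pi)>q$ implies that $\pi$ satisfies
$O([\theta_1>q],\ldots,[\theta_k>q])$, which in turn implies
$\|O(\bar\theta)\|(\pi)\ge q$.

Conversely, take a member of $\cK$ over the new atoms in which F1--F3 hold. Put
$L(s,a)=\sup\{q\in Q:s\models[a>q]\}$. By F1, $s\models[a>r]$ iff $L(s,a)>r$.
By induction on $\theta$, using F2, F3 and the first paragraph,
$s\models[\theta>r]$ iff $\|\theta\|(s)>r$. So the admissible structures are
exactly those induced by fuzzy structures over $\cK$. Apply
Corollary~\ref{cor:admissible}.
\end{proof}

\subsection{A single \L ukasiewicz formula}

Now take the connectives $\neg x=1-x$ and $x\oplus y=\min(1,x+y)$. They define
$\true$, $\wedge=\min$, and an equivalence $\leftrightarrow$ that has value $1$
exactly on equal arguments. A \emph{rational polyhedron} is a finite union of
subsets of $[0,1]^n$, each given by finitely many non-strict linear
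inequalities with rational coefficients. As a consequence of McNaughton's
theorem, every rational polyhedron is the set on which some term in $\neg$ and
$\oplus$ has value $1$ \cite{McNaughton51,Mundici11}.

Li \cite[Example~1]{Li25} uses an unattained supremum to force infinitely many
transition values. We use one to force unbounded choice, so that the infinite
premise set of Theorem~\ref{thm:schema} is no longer needed.

\begin{theorem}\label{thm:luk}
With the \L ukasiewicz connectives, the set of fuzzy formulas that take the
value $1$ at some state of some fuzzy structure over $\cK$ is
$\Sigma^1_2$-complete. The relation ``$\theta'$ has value $1$ wherever $\theta$
does'' is $\Pi^1_2$-complete, and so is not the provability relation of any
effective proof system.
\end{theorem}
\begin{proof}
For these connectives, F1--F3 are arithmetical conditions on a labeling. The
upper bounds therefore follow from the proofs of
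Proposition~\ref{prop:upper} and Theorem~\ref{thm:fuzzy}. The second lower
bound follows from the first by taking $\theta'=\false$. For the first, we
reduce from the program of Lemma~\ref{lem:program}.

\smallskip\noindent
\emph{The formula.} For each \textsf{guess} line $\ell$, add a new line
$\ell^*$. A \emph{vector} $\xi$ has one $\{0,1\}$-coordinate for each line,
exactly one of which is $1$, and coordinates $x_0,\ldots,x_d\in[0,1]$. For
$i\ge1$, the counter value $k$ is represented by $x_i=2^{-k}$. The coordinate
$x_0$ holds the unread part of the oracle in base $3$. Let $\Step$ be the set
of pairs $(\xi,\xi')$ of vectors allowed by Table~\ref{tab:step}. It is a
rational polyhedron.

\begin{table}[htbp]
\centering
\caption{Steps between vectors. Each $x_j$ is unchanged unless $x_j'$ is
mentioned.}\label{tab:step}
\small
\begin{tabular}{ll}
\toprule
Current line & Allowed steps\\
\midrule
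\textsf{inc} & go to $\ell'$ with $x_i'=x_i/2$\\
\textsf{test} & go to $\ell'$ if $x_i=1$; or go to $\ell''$ with $x_i'=2x_i$\\
\textsf{read} & go to $\ell'$ with $x_0'=3x_0-2$; or go to $\ell''$ with
$x_0'=3x_0$\\
\textsf{guess} & go to $\ell^*$ with $x_i'$ arbitrary\\
$\ell^*$ & go to $\ell'$; or stay at $\ell^*$ with $x_i'=2x_i$\\
\textsf{halt} & stay\\
\bottomrule
\end{tabular}
\end{table}

For each coordinate $z$, take an atom $z$ and an atom $z^-$ for its previous
value. Let $\zeta$ be a term that has value $1$ iff $(\xi^-,\xi)\in\Step$.
Consider the following conditions on the values of formulas at a state.
\begin{enumerate}[label=(\alph*),leftmargin=2.3em]
\item $\Po(\Next\neg\zeta)=0$.
\item $\Po(\Next z^-)\le z$ and $\Po(\Next\neg z^-)\le1-z$, for each
coordinate $z$.
\item For each \textsf{guess} line $\ell$: either $\ell=0$ or
$\Po(\Next\neg x_i)=1$.
\item For each new line $\ell^*$: either $\ell^*=0$, or both
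$\Po(\Next\ell')=1$ and $\max(x_i,\Po(\Next\ell^*))=1$.
\end{enumerate}
Together they say that the values of finitely many fixed formulas lie in a
rational polyhedron. So some formula $\eta$ has value $1$ exactly where they
hold. Let $h$ be the $\oplus$-sum of the halting lines. Let $\iota_e$ have
value $1$ iff the line coordinates select $\ell_0$, $x_1=2^{-e}$, and
$x_2=\cdots=x_d=1$. This formula is computable from $e$, because $x_1=2^{-e}$
is expressed by $(x_1\oplus\cdots\oplus x_1)\leftrightarrow\neg x_1$ with
$2^e-1$ summands. Put
\[
 \theta_e=\iota_e\wedge\neg\Po(\true\Until\neg\eta)\wedge
 \neg\Po(\square\neg h).
\]

\smallskip\noindent
\emph{From acceptance to a model.} Suppose that all runs on input $e$ with
oracle $y$ are finite. Let $\xi_0$ be the vector described by $\iota_e$ with
$x_0=\sum_n2y(n)3^{-n-1}$. Restrict \textsf{guess} steps to the values
$2^{-k}$, $k\in\N$. Take as states the root $(\xi_0,\xi_0)$ and all steps
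$(\xi^-,\xi)$ reachable from $\xi_0$, with the atoms read from the two
components. Give weight $1$ to the edges from $(\xi^-,\xi)$ to the steps
$(\xi,\xi')$. Every state has a successor, and (a)--(d) hold everywhere. In
particular, (c) holds because $\sup_k(1-2^{-k})=1$. Each stay at a line
$\ell^*$ is finite, and removing these stays turns a path from the root into a
run of the program. Hence every such path reaches a halting line, and
$\theta_e$ has value $1$ at the root.

\smallskip\noindent
\emph{From a model to acceptance.} Let $\theta_e$ have value $1$ at $s_0$. By
Lemma~\ref{lem:open}, (a)--(d) hold at every state $s$ reached from $s_0$ by a
$0$-path. Call an edge $(s,t)$ from such a state \emph{strong} if $P(s,t)$
exceeds $1/2$ and also exceeds each of the finitely many numbers $z(s)$ and
$1-z(s)$ that is below $1$. If $\Po(\Next\theta)$ has value $1$ at $s$, there
are strong edges from $s$ to states where $\theta$ is arbitrarily close to $1$.
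By normalization, $s$ always has some strong edge.

Along a strong edge, (b) gives $\min(P(s,t),z^-(t))\le z(s)$. Either $z(s)=1$
or $P(s,t)>z(s)$, so $z^-(t)\le z(s)$. The second half of (b) gives the reverse
inequality in the same way. By (a), the vectors at $s$ and $t$ are therefore
related by $\Step$. Moreover, every infinite path of strong edges from $s_0$
reaches a halting line and stays there, since its possibility is at least
$1/2$ and $\Po(\square\neg h)$ has value $0$.

Put $\rho_0=x_0(s_0)$. If $\rho_n\ge2/3$, let $y(n)=1$ and
$\rho_{n+1}=3\rho_n-2$. Otherwise let $y(n)=0$ and
$\rho_{n+1}=\min(1,3\rho_n)$. Say that a state \emph{represents}
$(\ell,k_0,\ldots,k_d)$ if it is reached from $s_0$ by strong edges, its line
is $\ell$, $x_0=\rho_{k_0}$, and $x_i=2^{-k_i}$ for $i\ge1$. At an
\textsf{inc}, \textsf{test} or \textsf{read} line, any strong edge leads from
such a state to one representing the successor configuration under the oracle
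$y$.

At a \textsf{guess} line, (c) gives strong edges to states at line $\ell^*$
with arbitrarily small $x_i$. From such a state, as long as $x_i\ne1$,
condition (d) gives a strong edge that stays at $\ell^*$ and doubles $x_i$.
This cannot continue forever, so the starting value is $2^{-k}$ for some $k$.
By (d) again, we can leave for $\ell'$ with any of the values $2^{-j}$,
$j\le k$. Since $k$ is unbounded, every successor configuration is represented
at the end of a nonempty path of strong edges.

An infinite run on input $e$ with oracle $y$ would thus give an infinite path
of strong edges from $s_0$ that avoids the halting lines. There is no such
path, so $e$ is accepted.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have solved the strong completeness problem for PoCTL over countable
normalized structures, with arbitrary, finitely many, or two transition
values. Consequence is $\Pi^1_2$-complete, so the countable families of
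infinitary rules used for linear time and dynamic logic cannot capture it.
Ordinal step bounds and one rule scheme with $\aleph_1$ premises do capture
it, and $\delta^1_2$ is the exact cutoff of that rule for computable premise
sets. Among Borel path operators, countably many rules suffice precisely for
the open ones. The same calculus handles threshold statements about continuous
fuzzy connectives, and with the \L ukasiewicz connectives a single premise
already reaches the full complexity.

Two questions are left open. The premise set in Theorem~\ref{thm:schema} varies
a step bound, whereas the noncompactness example of \cite{Li25} varies a
threshold. We do not know whether satisfiability over $\PKS$ is decidable for
sets $\{\Lambda(1-1/n):n\ge1\}$ generated by one formula with one threshold
parameter. We also do not know whether a rule like $\Omega_{\omega_1}$ gives
strong completeness when formulas may quantify over the schedulers of a
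possibilistic decision process.

\end{document}
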